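# The Memory Cost of Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling speeds up stochastic gradient methods, but it keeps a table with one entry per component function. We ask how much of this table is needed. For a $\mu$-strongly convex average of $n$ convex, $L_i$-smooth functions, we show that halving the error every $O(P)$ passes over the data costs
$$R(P)=\frac12\sum_{i=1}^n\log_2^+\frac{L_i}{n\mu P^2}$$
bits of memory. This is exact up to a factor arbitrarily close to one and an additive term comparable to the size of the iterates. The lower bound holds for every randomized algorithm. The upper bound is attained by an accelerated method that samples from a compressed table. As a consequence, over a polynomial range of memory sizes $M\le n$, the query complexity at average condition number $\overline\kappa$ is $\Theta(n\sqrt{\overline\kappa/M}\,\log(1/\varepsilon))$. Matching the guarantee of the reweighted method SRG+ takes $\Omega(n)$ bits, even in dimension $O(\log n)$.

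## 1. Introduction

Methods for minimizing a sum of $n$ functions on $\mathbb R^d$ are compared by their number of gradient evaluations and by their storage. SAGA (Defazio et al., 2014) stores $n$ gradients. SVRG (Johnson & Zhang, 2013) and its accelerated version Katyusha (Allen-Zhu, 2017) store only a few vectors. Since Katyusha is optimal in the worst case, it may seem that memory beyond a few iterates buys nothing.

This accounting leaves out the sampler. The best rates depend on the average smoothness of the components, and they are obtained from a non-uniform distribution that has to be stored. El Hanchi et al. (2022) make this cost explicit. Their methods SRG and SRG+ replace the gradient table of SAGA with $O(n)$ scalars, namely gradient norms and smoothness constants. This overhead does not grow with the dimension, but when $n\gg d$ it is almost all of the memory used. Could a different algorithm do as well without it?

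In this work, we show that none can, and we determine the exchange rate between memory and time. Each component has a natural query frequency, proportional to $\sqrt{L_i}$. Every factor of two by which this frequency exceeds that of uniform sampling costs one bit. We give an algorithm that pays this price, and we prove that every algorithm must pay it, whether or not it samples, reweights, or uses control variates. Finally, we show that a formula of the same kind gives the smallest gradient variance available to a sampler of a given size.

## 2. Preliminaries

We study the problem
$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where each $f_i$ is convex and $L_i$-smooth, and $F$ is $\mu$-strongly convex with minimizer $x^*$. We write $\overline L=\frac1n\sum_iL_i$ and $\overline\kappa=\overline L/\mu$. Logarithms are in base two, and $\log^+=\max\{\log,0\}$.

Reweighted SGD draws $i$ from a distribution $p$ and moves along $-\nabla f_i(x)/(np_i)$. The second moment of this direction is
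$$\sigma^2(x,p)=\frac1{n^2}\sum_{i=1}^n\frac{\|\nabla f_i(x)\|^2}{p_i}.\tag{1}$$
At $x^*$, its value for uniform $p$ is denoted $\sigma^2$. Its minimum over $p$ is $\sigma_*^2=(\frac1n\sum_i\|\nabla f_i(x^*)\|)^2$. With its table initialized at $x_0$, SRG+ reaches $\mathbb E\|x-x^*\|^2\le\varepsilon$ after
$$O\Big(\Big(n+\overline\kappa+\frac{\sigma_*^2}{\mu^2\varepsilon}\Big)\log\frac{2E_0}{\varepsilon}\Big),\qquad E_0=\|x_0-x^*\|^2+\frac{n\,[F(x_0)-F(x^*)]}{6\overline L},\tag{2}$$
gradient evaluations (El Hanchi et al., 2022, Corollary 4.4, Lemma A.1 and Appendix C).

We call the list $(L_i)_{i=1}^n$ the *profile*. The components are stored at $n$ addresses, in an arrangement unknown to the algorithm. A *query* names an address and a point $x$. It returns $f_i(x)$, $\nabla f_i(x)$ and $L_i$ for the component stored there. Reading $L_i$ therefore costs one access to the data, as it does in logistic regression, where $L_i$ is computed from the $i$-th feature vector.

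Following Woodworth & Srebro (2019), an *$M$-bit algorithm* keeps a state in $\{0,1\}^M$ between queries. Its queries and its output are arbitrary measurable functions of the state, the time, and a random seed. Its next state is a function of these and of the last answer. All these functions may depend on the profile and on the other parameters.

We are given $\Delta\ge F(0)-F(x^*)$ and an integer $\ell\ge7$. An output $\hat x$ is *accurate* if $\frac\mu2\|\hat x-x^*\|^2\le2^{-\ell}\Delta$. An algorithm *solves* a class of problems if, on each of them, its output is accurate with probability at least $3/4$.

Replacing $f_i(x)$ with $s^2f_i(x/s)$, we assume that $\Delta=9\mu/2$. Then $x^*$ lies in the ball $\mathcal X$ of radius $3$ around the origin. We set
$$\phi_i=\frac{f_i}{n\mu},\qquad \Phi=\sum_i\phi_i,\qquad \rho_i=\sqrt{\frac{L_i}{n\mu}},\qquad\rho_{\max}=\max\{1,\rho_1,\dots,\rho_n\}.$$
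Thus $\Phi$ is $1$-strongly convex, $\phi_i$ is $\rho_i^2$-smooth, and $\sum_i\rho_i^2=\overline\kappa$. Our results are stated in terms of
$$R(P)=\sum_{i=1}^n\log^+\frac{\rho_i}{P},\qquad P_0=\max\Big\{1,\frac1n\sum_{i=1}^n\rho_i\Big\}.$$
With unrestricted memory, the best known methods halve the error every $O(P_0)$ passes (Jin et al., 2022; Wang & Zhang, 2022). Our question is how many bits are needed to do so every $O(P)$ passes, for each $P\ge P_0$.

## 3. Algorithm

In this section, we design a method that uses about $R(P)$ bits beyond its iterates. Two things have to be compressed: the sampling distribution, and the vector per component that the methods just cited maintain.

For the distribution, note that oversampling a component only costs time. If a component must be sampled $2^r$ times more often than average, we record a short interval of addresses that contains it, and we oversample the whole interval. Fix $\eta\in(0,1/2]$ and index the components by their addresses. Lemma 4.1 below, applied to $b_i=\rho_i/P$, produces powers of two $s_i$ with
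$$s_i\ge\max\Big\{1,\frac{\rho_i}{16P}\Big\},\qquad \sum_is_i\le\frac{3n}\eta .$$
Let $N$ be the least power of two that is at least $\sum_is_i$, and set
$$p_i=\frac{s_i}N,\qquad\alpha=\frac1{16PN},\qquad A_k=1+\alpha k,\qquad K=N\lceil48P\rceil.\tag{3}$$

For the vectors, we let all components with the same $s_i$ share a snapshot, which is refreshed every $1/p_i$ iterations. Let $k_i^-$ be the largest multiple of $1/p_i$ not exceeding $k$, and let $k_i^+=k_i^-+1/p_i$. At iteration $k$, component $i$ is evaluated at
$$y_k^i=\frac{A_{k_i^-}\,z_{k_i^-}+(\alpha/p_i)\,x_k}{A_{k_i^+}},\tag{4}$$
where $z_k$ is a running average of the iterates. Below, $\Pi$ is the projection onto $\mathcal X$.

> **Algorithm 1** (one stage)
>
> **Parameters:** $p,\alpha,K$ from (3)
>
> **Initialization:** $w_0=z_0\in\mathcal X$
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. $c_k=\sum_i\nabla\phi_i(z_{k_i^-})$
> 2. $x_k=\Pi(w_k-\alpha c_k)$
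> 3. Draw $i$ with probability $p_i$ and set $\xi_k=[\nabla\phi_i(y_k^i)-\nabla\phi_i(z_{k_i^-})]/p_i$. With the remaining probability, set $\xi_k=0$.
> 4. $w_{k+1}=\Pi(w_k-\alpha(c_k+\xi_k))$
> 5. $z_{k+1}=(A_kz_k+\alpha x_k)/A_{k+1}$
>
> **return** $z_K$

The full method builds the table and then runs $\ell+3$ consecutive stages, starting from the origin. For each of the $O(\log 2n)$ values of $s_i$, it stores the current snapshot and the corresponding part of the sum $c_k$. Refreshing these sums takes $\sum_ip_iK\le K$ queries per stage, so a stage takes at most $3K=O(nP/\eta)$ queries.

## 4. Theory

In this section, we show that $R(P)$ bits are both sufficient and necessary. Two additive terms appear in the results:
$$W=C\,d\log(2n)\Big(\ell+\log\frac{ndP}\eta\Big),\qquad d_0=\big\lceil C\,\ell\,\rho_{\max}^3\log(n\ell\rho_{\max})\big\rceil,$$
where $C$ is a large absolute constant. The first is the space taken by the iterates. The second bounds the dimension of our hard problems. Proofs are in Appendices B to D.

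### 4.1. Intermediate lemmas

The first two lemmas analyze the table and the iteration.

**Lemma 4.1.** *Let $b_1,\dots,b_n\ge0$ satisfy $\sum_ib_i\le n$. In two passes over these numbers, and with at most $(1+\eta)\sum_i\log^+b_i+O(\log^2 2n)$ bits of memory, one can build a description of powers of two $s_i\ge\max\{1,b_i/16\}$ with $\sum_is_i\le3n/\eta$.*

**Lemma 4.2.** *Algorithm 1 satisfies $\mathbb E[\Phi(z_K)-\Phi(x^*)]\le\frac12[\Phi(z_0)-\Phi(x^*)]$.*

The lower bound rests on waiting times. Let $\tau_i(t)$ be the number of queries after the $t$-th one, up to and including the next query of component $i$. If there is no such query, $\tau_i(t)=\infty$. An algorithm can return to a component quickly only if it remembers roughly where the component is.

**Lemma 4.3.** *Fix $n$ components and a subset $\mathcal S$ of them, and arrange the components uniformly at random. For an $M$-bit algorithm making $T$ queries, with probability at least $15/16$, every $t\in\{0,\dots,T\}$ satisfies*
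$$\sum_{i\in\mathcal S}\log^+\frac n{\tau_i(t)}\le\frac{M+\log(16(T+1))}{1-\eta}+|\mathcal S|\log\frac4\eta .$$

Conversely, fast optimization forces many waiting times to be short at the same moment.

**Lemma 4.4.** *Suppose that $L_i\ge\mu$ for all $i$, $P\ge6$, $d\ge d_0$, and $T:=\lfloor2^{-19}\eta^2nP\ell\rfloor\ge n/4$. Let $\mathcal S=\{i:\rho_i>P\}$. There is a random problem with the given profile, with nonnegative components and $\Phi(0)\le9/2$, that has the following property. For every arrangement and every algorithm making $T$ queries, the probability that the output is accurate and yet no $t$ satisfies*
$$\sum_{i\in\mathcal S}\log^+\frac n{\tau_i(t)}\ge\frac{R(P)}{1+\eta}+|\mathcal S|\log\frac4\eta-\frac{d_0}2\tag{5}$$
*is at most $9/16$.*

It matters that one time $t$ serves all of $\mathcal S$. If each scale of smoothness had its own hard subproblem, an algorithm could solve these in turn and reuse its memory. We prevent this by interleaving all scales along a single chain.

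### 4.2. Main result

**Theorem 4.5.** *Fix a profile and $\eta\in(0,1/2]$, and consider the class of all problems in dimension $d$ with this profile.*

*(i) For every $P\ge P_0$, the class is solved in $O(nP\ell/\eta)$ queries by an algorithm with at most $(1+\eta)R(P)+W$ bits.*

*(ii) Suppose that $L_i\ge\mu$ for all $i$, $P\ge6$ and $d\ge d_0$. Every $M$-bit algorithm that solves the class in at most $2^{-19}\eta^2nP\ell$ queries has $M\ge(1-2\eta)R(P)-d_0$.*

The algorithm in (i) needs to know $P$, but not the profile. It also meets the stronger criterion $F(\hat x)-F(x^*)\le2^{-\ell}\Delta$. Since $R(P_0)\le n$, it attains the rate $O((n+\sum_i\rho_i)\ell)$ with $O(n)$ bits and $O(\log 2n)$ vectors, where the earlier methods with this rate keep $n$ vectors.

The two parts match when $R(P)$ dominates $W$ and $d_0$, and they can then determine the leading constant. For example, let $m=n^{0.8}$ components have $\rho_i=n^{0.1}$, let the others have $L_i=\mu$, fix $\ell$, and take $d=d_0$. Apply the theorem with $\eta=1/\log n$. For $0<\beta<0.1$, the least memory with which $n^{1+\beta}$ queries suffice is $(0.1-\beta+o(1))\,m\log n$ bits.

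Taking the worst profile for a given average condition number gives a simple trade-off.

**Corollary 4.6.** *There is an absolute constant $C'$ such that the following holds. Let $P=\sqrt{\overline\kappa/M}$, and suppose that*
$$P\ge C',\qquad d\ge C'\ell P^3\log(n\ell P),\qquad C'd\log(2n)\,(\ell+\log(ndP))\le M\le n.$$
*The number of queries that $M$-bit algorithms need to solve all problems with average condition number at most $\overline\kappa$ is $\Theta\big(n\ell\sqrt{\overline\kappa/M}\big)$.*

Up to logarithmic factors, a suitable $d$ exists whenever $\overline\kappa^{3/5}\le M\le\min\{n,\overline\kappa\}$. In this range, the familiar term $\sqrt{n\overline\kappa}\,\ell$ is multiplied by $\sqrt{n/M}$. The hard problems also have small $\sigma_*^2$, which answers our opening question.

**Corollary 4.7.** *Let $\ell=7$ and $C'n^{3/5}\log n\le M\le n/C'$, for a large absolute constant $C'$. There is a class of problems in dimension $O((n/M)^{3/2}\log n)$ that SRG+ solves in $O(n)$ queries, and for which every $M$-bit algorithm needs $\Omega(n\sqrt{n/M})$ queries.*

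Taking $M$ to be a small constant multiple of $n$ shows that matching (2) up to a constant factor requires $\Omega(n)$ bits in dimension $O(\log n)$.

## 5. Extension

In this section, we turn to the table of gradient norms. When the $L_i$ are equal, $R(P_0)=0$, so control variates make this table unnecessary. For reweighted SGD, however, we can ask how close a small sampler can come to $\sigma_*^2$.

A sampler with $M$ bits chooses from a family of at most $2^M$ distributions on the addresses. Let $G_i=\|\nabla f_i(x^*)\|$, not all zero. For $\zeta>0$, define
$$R_G(\zeta)=\sum_{i=1}^n\log^+\frac{G_i^2}\zeta,\qquad V(\zeta)=\frac1n\sum_{i=1}^n\min\{G_i^2,\zeta\}.$$

**Proposition 5.1.** *Let $\eta\in(0,1/2]$.*

*(i) For $M=(1+\eta)R_G(\zeta)+O(\log^2 2n)$, some family of at most $2^M$ distributions contains, for every arrangement, a member $p$ with $\sigma^2(x^*,p)\le\frac{48}\eta(\sigma_*^2+V(\zeta))$.*

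*(ii) For $M\le(1-\eta)R_G(\zeta)$, every family of at most $2^M$ distributions has an arrangement under which all its members satisfy $\sigma^2(x^*,p)\ge\max\{\sigma_*^2,\frac\eta4V(\zeta)\}$.*

As $\zeta$ decreases, the attainable variance falls from $\sigma^2$ to $\sigma_*^2$. Up to normalization, the pair $(R_G,V)$ is the reverse water-filling formula for Gaussian sources with variances $G_i^2$ (Cover & Thomas, 2006). The proposition concerns the cost of representing a good distribution, and does not address how to track one along the iterates.

## 6. Related work

Three lines of work are close to ours. The first uses smoothness-based sampling to improve the conditioning of SGD (Needell et al., 2014; Zhao & Zhang, 2015) and of variance-reduced methods (Xiao & Zhang, 2014; Allen-Zhu, 2017). Jin et al. (2022) and Wang & Zhang (2022) obtain the dependence on $\sum_i\sqrt{L_i}$. Algorithm 1 builds on the snapshot coupling of Allen-Zhu (2017) and Zhou et al. (2018), and on the optimistic step of Rakhlin & Sridharan (2013). Running different terms at different rates is also the idea behind gradient sliding (Lan & Ouyang, 2022).

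The second line makes samplers cheaper, by weighting groups of examples (Gopal, 2016; Needell & Ward, 2016) or by sketching (Mahabadi et al., 2022). Each level of our table is an approximate membership structure in the sense of Carter et al. (1978).

The third line proves memory lower bounds. For a single nonsmooth function, about $d^2$ bits suffice for the optimal query complexity (Woodworth & Srebro, 2019), and polynomially fewer do not (Marsden et al., 2022; Blanchard et al., 2023; Chen & Peng, 2023). Space bounds that grow with $n$ are known for exact low-dimensional linear programming with sequential passes (Assadi et al., 2019). Our bound allows random access and holds for smooth problems at constant accuracy. Its proof borrows randomly oriented chains with flat regions from Woodworth & Srebro (2016), and the union bound over memory states from Borodin & Cook (1982). We know of no earlier lower bound on the memory needed to attain importance sampling rates for smooth finite sums.

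## 7. Conclusion

We determined how much memory the benefits of importance sampling require, and showed that a table of size linear in $n$, such as the one in SRG+, cannot be avoided in general. Our model leaves computation between queries free, and it does not allow the data to be rewritten in a more convenient order. The lower bound is informative only when the table is larger than the dimension $d_0$ of the hard problems. Reducing $d_0$ would extend Corollary 4.6 below $M=\overline\kappa^{3/5}$, and we leave this open.

# Supplementary material

## A. Preliminaries

**Lemma A.1.** *Let $x=\Pi(w-\alpha c)$ and $w'=\Pi(w-\alpha(c+\xi))$. For every $u\in\mathcal X$,*
$$\alpha\langle c+\xi,x-u\rangle\le\tfrac12\|w-u\|^2-\tfrac12\|w'-u\|^2+\tfrac{\alpha^2}2\|\xi\|^2 .$$

*Proof.* The optimality conditions of the two projections, and Young's inequality, give
$$\begin{aligned}
2\alpha\langle c+\xi,w'-u\rangle&\le\|w-u\|^2-\|w'-u\|^2-\|w-w'\|^2,\\
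2\alpha\langle c,x-w'\rangle&\le\|w-w'\|^2-\|x-w'\|^2,\\
2\alpha\langle\xi,x-w'\rangle&\le\alpha^2\|\xi\|^2+\|x-w'\|^2 .
\end{aligned}$$
Add the three lines. ∎

**Lemma A.2.** *Let $\nu$ be a uniformly random permutation of $[n]$, let $\omega\in[0,1]^n$, and put $|\omega|=\sum_i\omega_i$. For every $B\ge0$,*
$$\mathbb P\Big(\sum_i\omega_i\log\frac n{\nu_i}>\frac B{1-\eta}+|\omega|\log\frac4\eta\Big)<2^{-B}.$$

*Proof.* The entries of $\nu$ are negatively associated. Hence $\mathbb E\prod_ig_i(\nu_i)\le\prod_i\mathbb Eg_i(\nu_i)$ for nonnegative nonincreasing functions $g_i$ (Joag-Dev & Proschan, 1983). For $0\le a<1$ we have $\mathbb E(n/\nu_i)^a\le\int_0^1u^{-a}du=1/(1-a)$. So $X=\prod_i(n/\nu_i)^{(1-\eta)\omega_i}$ satisfies
$$\mathbb EX\le\prod_i\frac1{1-(1-\eta)\omega_i}\le\eta^{-|\omega|},$$
where the last step is Bernoulli's inequality. Since $\eta\ln(1/\eta)\le1-\eta$, we have $(1-\eta)\log(4/\eta)\ge\log(1/\eta)$. The event in the lemma therefore implies $X>2^B\eta^{-|\omega|}$, and Markov's inequality applies. ∎

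We also use the following bound (Ball, 1997). If $u$ is uniform on the unit sphere of $\mathbb R^D$ and $x$ is fixed, then
$$\mathbb P\big(|\langle u,x\rangle|>\gamma\|x\|\big)\le2e^{-D\gamma^2/2}.\tag{6}$$

## B. Analysis of the algorithm

*Proof of Lemma 4.1.* Give each index with $b_i>16$ the level $r_i=\lceil\log(b_i/16)\rceil$, so that $1\le r_i\le\log b_i-3\le\log n$. The first pass counts the number $n_r$ of indices at each level.

For each nonempty level $r$, cut $[n]$ into consecutive intervals of length $\lceil n2^{-(1+\eta)r}/n_r\rceil$, the last one possibly shorter. There are at most $N_r=\lceil n_r2^{(1+\eta)r}\rceil$ intervals. The second pass marks those that contain an index of level $r$. At most $n_r$ are marked at any time, so the marked set has at most
$$(eN_r/n_r)^{n_r}\le2^{n_r((1+\eta)r+3)}$$
possible values. Summing the exponents and using $r_i+3\le\log b_i$ gives the memory bound.

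Let $s_i=2^r$ for the largest $r$ such that $i$ lies in a marked interval of level $r$, and let $s_i=1$ if there is none. Then $s_i\ge\max\{1,b_i/16\}$, and
$$\sum_is_i\le n+\sum_{r\ge1}\big(n2^{-\eta r}+n_r2^r\big)\le n+\frac n{\eta\ln2}+\frac n8\le\frac{3n}\eta .\qquad∎$$

*Proof of Lemma 4.2.* Fix $k$ and $i$, and write $a=k_i^-$ and $b=k_i^+$. Let $\psi$ be the tangent plane of $\phi_i$ at $y_k^i$, and let $\Gamma_k^i=\phi_i(z_a)-\psi(z_a)\ge0$. Convexity and smoothness give
$$\|\nabla\phi_i(y_k^i)-\nabla\phi_i(z_a)\|^2\le2\rho_i^2\,\Gamma_k^i .$$
Let $\mathbb E_k$ denote expectation over the $k$-th draw. Since $\alpha\rho_i\le p_i$,
$$\mathbb E_k[c_k+\xi_k]=\sum_i\nabla\phi_i(y_k^i),\qquad\frac{\alpha^2}2\mathbb E_k\|\xi_k\|^2\le\sum_ip_i\Gamma_k^i .$$
The point (4) is a convex combination and $\psi$ is affine, so $A_b\phi_i(y_k^i)=A_a\psi(z_a)+(\alpha/p_i)\psi(x_k)$. Using $\psi(x^*)\le\phi_i(x^*)$ and $A_a\ge1$, we get
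$$\alpha\langle\nabla\phi_i(y_k^i),x_k-x^*\rangle\ge p_i\big[A_b\phi_i(y_k^i)-A_a\phi_i(z_a)+\Gamma_k^i\big]-\alpha\phi_i(x^*).$$
Insert these bounds in Lemma A.1 with $u=x^*$. The terms $\Gamma_k^i$ cancel, leaving
$$\sum_ip_i\big[A_{k_i^+}\phi_i(y_k^i)-A_{k_i^-}\phi_i(z_{k_i^-})\big]-\alpha\Phi(x^*)\le\tfrac12\|w_k-x^*\|^2-\tfrac12\mathbb E_k\|w_{k+1}-x^*\|^2.\tag{7}$$
Over the $1/p_i$ iterations $a\le k<b$, the points $y_k^i$ average to $z_b$. By Jensen's inequality, the terms of component $i$ in these iterations sum to at least $A_b\phi_i(z_b)-A_a\phi_i(z_a)$. Every $1/p_i$ divides $K$, so summing (7) gives
$$A_K\,\mathbb E[\Phi(z_K)-\Phi(x^*)]\le\Phi(z_0)-\Phi(x^*)+\tfrac12\|z_0-x^*\|^2\le2[\Phi(z_0)-\Phi(x^*)].$$
Finally, $A_K\ge4$. ∎

*Proof of Theorem 4.5(i).* Queries were counted in Section 3, and Lemma 4.1 bounds the table. It remains to store the vectors in finite precision.

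Fix a grid $\delta\mathbb Z^d$ and round each gradient to it on receipt. Round $x_k$, $w_{k+1}$ and the output of each stage towards zero, which keeps them in $\mathcal X$. Represent $z_k$ and the snapshots exactly, through $z_0$ and sums of the rounded $x_k$. The averaging identity used above then remains exact.

Individual gradients may be arbitrarily large. However, $\sum_i\nabla\phi_i(x^*)=0$, so $c_k$ and the gradient difference in $\xi_k$ have norm at most $6\sum_i\rho_i^2\le6n^2P^2$. It therefore suffices to keep rounded gradients and their partial sums, in grid units, modulo an integer of size $\mathrm{poly}(n,P)/\delta$.

Every vector in Lemma A.1 is polynomially bounded, and $\Phi$ is $6n^2P^2$-Lipschitz on $\mathcal X$. Rounding thus adds at most $\delta\cdot\mathrm{poly}(n,d,P,1/\eta)$ to (7), and a term of the same form to the conclusion of Lemma 4.2. Choose $\log(1/\delta)=O(\ell+\log(ndP/\eta))$ so that the latter is at most $\frac92 2^{-\ell-4}$. The vectors and counters then fit in $W$ bits. After $\ell+3$ stages, the expected gap in $\Phi$ is at most $\frac92 2^{-\ell-2}$. Markov's inequality and strong convexity complete the proof. ∎

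## C. Analysis of the lower bound

*Proof of Lemma 4.3.* Fix the seed, a time $t$ and a state, and run the algorithm from that state at that time. List the components in the order in which they are first queried, followed by the remaining ones in order of address. Each new address is chosen using only the components already met, so this list is a uniformly random permutation. Let $\nu_i$ be the position of component $i$ in it.

Apply Lemma A.2 with $\omega$ the indicator of $\mathcal S$ and $B=M+\log(16(T+1))$. Take a union bound over the $(T+1)2^M$ pairs of a time and a state. For the state that the algorithm actually has at time $t$, we have $\min\{\tau_i(t),n\}\ge\nu_i$. ∎

*Proof of Lemma 4.4.* If $\mathcal S$ is empty, (5) always holds, so assume it is not.

**Step 1: the chain.** Give each $i\in\mathcal S$ the level $r_i=\lfloor\log(\rho_i/P)/(1+\eta)\rfloor$, and let $r^*$ be the largest level. Then
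$$\sum_{i\in\mathcal S}(r_i+1)\ge\frac{R(P)}{1+\eta}.\tag{8}$$
Set $H=\lfloor\eta P\ell/48\rfloor$, $Z=H2^{r^*}$ and $g=\log(4/\eta)$. The assumption $T\ge n/4$ gives $H\ge\eta P\ell/96$, and $2^{r^*}\le\rho_{\max}/P$ gives $Z\le\eta\ell\rho_{\max}/48$. Consequently,
$$\log\frac{nH}{8T}\ge7+g,\qquad 2Z(r^*+1+g)\le\frac{d_0}2.\tag{9}$$
Call level $r$ *used* if it has at least $H2^r$ members. If no level is used, then $|\mathcal S|\le2Z$, and the right side of (5) is nonpositive by (8) and (9). So assume that some level is used.

Form $Z$ *slots*. Slot $s\in[Z]$ holds one *link* of each used level $r$ for which $2^{r^*-r}$ divides $s$. A used level $r$ thus has $H2^r$ links, and any $J2^{r^*-r}$ consecutive slots hold exactly $J$ of them. Number all links $1,\dots,Q$ in slot order, where $Q\le2Z$.

Order the members of each used level uniformly at random, independently across levels. The $j$-th member *owns* the $j$-th link of that level, and members beyond the number of links own nothing.

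Give each link of level $r$ the length $3\cdot2^{-(1+\eta)r}/P$, and write $h_j$ for the length of link $j$. Then
$$\frac3{\rho_{\max}}\le h_j\le\frac12,\qquad\sum_jh_j\le\frac{3H}{P(1-2^{-\eta})}\le\frac{6H}{\eta P}\le\frac\ell8 .$$
Define $q_0=1$ and $q_j=(1-h_j)q_{j-1}$. Since $1-h\ge4^{-h}$ on $[0,1/2]$, we have $q_Q^2\ge2^{-\ell/2}$. Define also
$$m_0=m_Q=1,\qquad m_j=h_j+h_{j+1}\quad(0<j<Q),\qquad\lambda_j=\sum_{l=j}^Qq_lm_l\quad(1\le j\le Q).$$
For $0<l<Q$ we have $q_lm_l\le q_{l-1}-q_{l+1}$, so $\lambda_j\le2q_{j-1}$.

**Step 2: the functions.** Let $\gamma=\min_jh_j/8$ and $D=\lceil2\gamma^{-2}\ln(32(T+1)Q)\rceil$. Then $(Q+1)D\le d_0$, so we can choose disjoint blocks $x^{(0)},\dots,x^{(Q)}$ of $D$ coordinates each. Let $u_0$ be a fixed unit vector in block $0$. For $j\ge1$, let $u_j$ be an independent uniform unit vector in block $j$. Define
$$x^*=\sum_{j=0}^Qq_j\sqrt{m_j}\,u_j,\qquad a_j=\frac{u_{j-1}}{\sqrt{m_{j-1}}}-\frac{u_j}{\sqrt{m_j}},\qquad x_j'=x^*-\frac{h_j^2\lambda_j}8a_j,\qquad\delta_j=\langle a_j,x'_j\rangle .$$
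We have $\langle a_j,x^*\rangle=h_jq_{j-1}$ and $\|a_j\|^2\le2/h_j$. Hence $\delta_j\ge h_jq_{j-1}/2$, and $\delta_j$ does not depend on the random vectors. Let
$$\mathcal B=\{x:\|x^{(j)}\|\le2q_j\sqrt{m_j}\ \text{ for }0\le j\le Q\}.$$
For a member $i$ of a used level, put $\mathcal C_i=\mathcal B\cap\{x:\langle a_j,x\rangle\le\delta_j\}$ if it owns link $j$, and $\mathcal C_i=\mathcal B$ otherwise. With $h$ the link length of its level, set
$$\phi_i(x)=\frac1{2n}\|x-(1+\lambda_1)u_0\|^2+\frac4{h^2}\operatorname{dist}(x,\mathcal C_i)^2 .$$
All other components consist of the first term alone.

These functions are convex and nonnegative, and $\Phi$ is $1$-strongly convex. The smoothness constant of $\phi_i$ is at most $1/n+8/h^2\le9/h^2\le\rho_i^2$ in a used level, and is $1/n\le\rho_i^2$ otherwise. Since $0\in\mathcal C_i$ and $\lambda_1\le2$, we have $\Phi(0)\le9/2$.

We check that $x^*$ is the minimizer. Clearly $x^*\in\mathcal B$, and $x_j'$ is the projection of $x^*$ onto the half-space of link $j$. Passing from $x^*$ to $x'_j$ changes $\langle u_l,x\rangle/\sqrt{m_l}$ only for $l\in\{j-1,j\}$. It moves these two values towards each other by at most $h_jq_{j-1}/4$ each. Both stay in $[q_j,q_{j-1}]$, and $q_{j-1}\le2q_j$, so $x_j'\in\mathcal B$. Thus $x'_j$ is also the projection onto the owner's set, and
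$$\nabla\Phi(x^*)=x^*-(1+\lambda_1)u_0+\sum_{j=1}^Q\lambda_ja_j=0,$$
because $\lambda_j-\lambda_{j+1}=q_jm_j$, with $\lambda_{Q+1}=0$.

**Step 3: links must be found in order.** Consider a *masked run* of the algorithm. All links start closed, and the first closed link opens when its owner is queried. A query to the owner of an open link, including the query that opens it, is answered truthfully. A query to the owner of any other link is answered as if $\mathcal C_i=\mathcal B$. All remaining queries are answered truthfully.

Let $\mathcal G$ be the following event in the masked run: for every $l\ge1$, each query point or output $x$ chosen while link $l$ is closed satisfies $|\langle u_l,x\rangle|\le\gamma\|x^{(l)}\|$. Such points agree with those of a run in which link $l$ is never allowed to open, and that run does not depend on $u_l$. By (6) and a union bound over $(T+1)Q$ events, $\mathbb P(\mathcal G)\ge15/16$.

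On $\mathcal G$, every masked answer is true. Indeed, suppose the owner of link $j$ is queried at $x$ while links $j-1$ and $j$ are both closed. The projection $\bar x$ of $x$ onto $\mathcal B$ only rescales blocks, so
$$\langle a_j,\bar x\rangle\le2\gamma(q_{j-1}+q_j)\le\delta_j .$$
Then $\bar x$ is also the projection onto $\mathcal C_i$, and the value and gradient are unchanged by masking. So the masked and true runs coincide on $\mathcal G$.

If $\mathcal G$ holds and link $Q$ is still closed at the end, then
$$\|\hat x-x^*\|^2\ge\|\hat x^{(Q)}-q_Qu_Q\|^2\ge(1-\gamma^2)q_Q^2>9\cdot2^{-\ell},$$
since $\gamma\le1/16$ and $\ell\ge7$. On $\mathcal G$, an accurate output therefore requires that all links open.

**Step 4: a starting point with steady progress.** In the masked run, let $t(s)$ be the number of queries made when all links in slots $1,\dots,s$ have opened, with $t(0)=0$. Draw $s$ uniformly from $\{0,\dots,\lfloor Z/2\rfloor\}$, independently of everything else. When all links open, call $s$ *steady* if
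$$t(s')-t(s)\le\frac{8T}Z(s'-s)\qquad\text{for all }s<s'\le Z.\tag{10}$$
Take the first unsteady $s$ and a value $s'$ violating (10), then the first unsteady point that is at least $s'$, and so on. The resulting intervals $[s,s')$ are disjoint and cover all unsteady points. Their total length is less than $Z/8$, because $t(Z)\le T$. So the probability that all links open and $s$ is unsteady is at most $1/4$.

**Step 5: finding the owners means querying the others.** Condition on $s$, the seed, the vectors $u_j$, and the owners of the links in the first $s$ slots. These determine whether the masked run reaches time $t(s)$, and its history up to then. Suppose it does.

Let $U$ consist of the members of used levels that own no link in those slots. Within a level, rank the $v$ members of $U$ as $1,\dots,v$ according to the random order of Step 1. These ranks are still uniformly random. The member of rank $J$ owns the $J$-th remaining link of its level, if there is one.

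List these members in the order of their first query after time $t(s)$, followed by the unqueried ones in order of address. Each query depends only on the ranks of members already queried since $t(s)$. The ranks along the list therefore form a uniformly random permutation.

Let $J_i$ be the smallest rank among $i$ and the members after it in the list. If $i$ is $a$-th from the end, then $\mathbb EJ_i=(v+1)/(a+1)\le v/a$. By Jensen's inequality, the expected sum of $\log J_i$ over the level is at most $\log(v^v/v!)\le v\log e$. By Markov's inequality,
$$\sum_{i\in U}\log J_i\le6|U|\tag{11}$$
fails with probability at most $1/4$.

**Step 6: conclusion.** Outside an event of probability $\frac1{16}+\frac14+\frac14=\frac9{16}$, an accurate output implies that the two runs coincide, that all links open, and that (10) and (11) hold. Assume all this, and let $t=t(s)$. We claim that every $i\in U$ satisfies
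$$\min\{\tau_i(t),n\}\le\frac{8T}Z\,J_i2^{r^*-r_i}=\frac{8TJ_i}{H2^{r_i}} .$$
If $s'=s+J_i2^{r^*-r_i}\le Z$, then the member of rank $J_i$ opens its link between times $t$ and $t(s')$. Component $i$ is queried no later than that member, so (10) gives the claim. Otherwise $J_i2^{r^*-r_i}>Z/2$, and the right side exceeds $4T\ge n$.

Taking logarithms and using (9) and (11),
$$\sum_{i\in U}\log^+\frac n{\tau_i(t)}\ge\sum_{i\in U}(r_i+7+g-\log J_i)\ge\sum_{i\in U}(r_i+1+g).$$
Each level $r$, used or not, has at most $H2^r$ members outside $U$, so $|\mathcal S\setminus U|\le2Z$. Now (8) and (9) give (5). ∎

*Proof of Theorem 4.5(ii).* We may assume $P<\rho_{\max}$, since otherwise $R(P)=0$. Pad the algorithm so that it makes exactly $T=\lfloor2^{-19}\eta^2nP\ell\rfloor$ queries.

First, $T\ge n/4$. To see this, take $\phi_i=\|x\|^2/(2n)$ for all $i$, and add $\pm3x_1$, with a random sign, to one uniformly random component. With fewer than $n/4$ queries, this component is missed with probability more than $3/4$. The algorithm then fails with probability more than $3/8$.

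Now run the algorithm on the problem of Lemma 4.4, arranged uniformly at random. Apply Lemma 4.3 conditionally on the functions. With probability at least $\frac34-\frac9{16}-\frac1{16}>0$, some $t$ satisfies both (5) and the bound of Lemma 4.3. The terms $|\mathcal S|\log(4/\eta)$ cancel, and
$$M\ge\frac{1-\eta}{1+\eta}R(P)-\frac{d_0}2-\log(16(T+1))\ge(1-2\eta)R(P)-d_0 .\qquad∎$$

## D. Remaining proofs

*Proof of Corollary 4.6.* For the upper bound, $M\le n$ gives $P\ge\sqrt{\overline\kappa/n}\ge\frac1n\sum_i\rho_i$, so $P\ge P_0$. Since $\log^+u\le u^2/3$, we have $R(P)\le M/3$. Theorem 4.5(i) with $\eta=1/2$ uses at most $M/2+W\le M$ bits.

For the lower bound, give $M$ components the value $\rho_i=P/\sqrt2$, and give the others $L_i=\mu$. The average condition number lies between $\overline\kappa/2$ and $\overline\kappa/2+1\le\overline\kappa$. At $P'=P/(32\sqrt2)$ we have $R(P')=5M$. With $\eta=1/4$,
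$$(1-2\eta)R(P')-d_0\ge\tfrac32M,$$
because $d_0\le d\le M$. By Theorem 4.5(ii), more than $2^{-23}nP'\ell$ queries are needed. ∎

*Proof of Corollary 4.7.* Use the preceding profile with $\overline\kappa=n$, $\eta=1/4$ and $d=d_0$. Take the class of problems given by Lemma 4.4 at $P'$, under all arrangements. The bounds on $M$ ensure that $d_0\le M$, $P'\ge6$ and $T\ge n/4$. The last paragraph of the proof of Theorem 4.5(ii) then gives the lower bound for this class.

The components are nonnegative, so $\|\nabla\phi_i(x^*)\|^2\le2\rho_i^2\phi_i(x^*)$. By the Cauchy-Schwarz inequality,
$$\frac{\sigma_*^2}{\mu^2}=\Big(\sum_i\|\nabla\phi_i(x^*)\|\Big)^2\le2\,\Phi(x^*)\sum_i\rho_i^2\le9n .$$
Also $E_0=O(1)$, because $\overline L\ge n\mu/2$. Apply (2) with $\varepsilon=9\cdot2^{-9}$. By Markov's inequality, SRG+ solves the class in $O(n)$ queries. ∎

*Proof of Proposition 5.1.* For (i), apply Lemma 4.1 to $b_i=\min\{G_i^2/\zeta,\ G_i/\sigma_*\}$, whose sum is at most $n$. Take $p_i\propto s_i$, and let the family consist of the distributions given by all possible descriptions. We have
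$$\frac{G_i^2}{s_i}\le16\big(\min\{G_i^2,\zeta\}+\sigma_*G_i\big).$$
Insert this and $\sum_is_i\le3n/\eta$ in (1).

For (ii), the bound $\sigma_*^2$ holds for every distribution. For each $p$ in the family, sort the addresses by decreasing probability, and let $\nu_i$ be the position of component $i$. Its probability is then at most $1/\nu_i$. Put $\omega_i=\min\{1,G_i^2/\zeta\}$, so that $\zeta|\omega|=nV(\zeta)$.

Under a uniformly random arrangement, each $\nu$ is a uniformly random permutation. By Lemma A.2 with $B=M$ and a union bound, some arrangement satisfies
$$\sum_i\omega_i\log\frac n{\nu_i}\le R_G(\zeta)+|\omega|\log\frac4\eta$$
for the whole family. For this arrangement, the weighted AM-GM inequality gives
$$\sigma^2(x^*,p)\ge\frac\zeta n\sum_i\omega_i\max\Big\{1,\frac{G_i^2}\zeta\Big\}\frac{\nu_i}n\ge V(\zeta)\,2^{\left(R_G(\zeta)-\sum_i\omega_i\log(n/\nu_i)\right)/|\omega|}\ge\frac\eta4V(\zeta).\qquad∎$$
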